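# Instance-Dependent Measurement Complexity of Continuous-Time Reinforcement Learning via Multiscale Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning (CTRL), an agent pays both for running episodes and for measuring the state. Zhao et al. (2025b) showed that a small variance of the total reward reduces the number of episodes, and conjectured that it cannot reduce the number of measurements. We show that for Lipschitz stochastic differential equations it does, and we determine by how much. With unit horizon, model complexity $d$, noise level $G$ and total variance $\sigma^2$, finding an $\epsilon$-optimal policy takes $d^2G\sigma/\epsilon^2$ measurements, up to logarithms and an additive $d^2/\epsilon$. Episodes thus scale with the variance, and measurements with the standard deviation. The lower bound allows adaptively chosen measurement times. The upper bound measures pairs of states at random dyadic lags and does not need to know $\sigma$. When the variance is negligible, it gives polylogarithmic regret over $N$ episodes from two measurements per episode, even if the dynamics are noisy. With the same budget, every algorithm that follows the equidistant schedule of Zhao et al. has worst-case regret $\widetilde\Omega(\sqrt N)$.

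## 1 Introduction

A system that evolves in continuous time can be observed only at finitely many instants. Learning to control it therefore consumes two resources, episodes and measurements. In applications such as medical treatment, measurements may be the more expensive one.

Zhao et al. (2025b) gave the first variance-dependent guarantee for this problem with general function approximation. Their algorithm, CT-MLE, measures the state on a grid and at one uniformly random time in each grid cell. With unit horizon and $m$ equal cells, its regret is $\widetilde O(d^2+d\sqrt{N(\sigma^2+1/m)})$. A fine grid brings the episode complexity down to about $d^2\sigma^2/\epsilon^2$, but no choice of $m$ brings this measurement bound below $d^2/\epsilon^2$. They conjectured that only the episode count can benefit from an easy instance, and they left the tightness of their bounds open. This is our first question.

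> *How many measurements can a small total variance save?*

A small total variance does not imply a predictable trajectory. A hedged portfolio, or a controller that later makes up for each disturbance, collects a noisy stream of rewards with an almost constant sum. An agent can exploit this only if its measurements reveal the cancellation, which suggests a second question.

> *For a fixed number of measurements, how much does their placement matter?*

We answer both. For Lipschitz systems with unit horizon, noise level $G\in[\sigma,1]$ and $2m$ measurements per episode, the regret rates are as follows. The table omits logarithms, an additive $d^2$ and the trivial cap $N$.

| | Regret |
|---|---|
| Guarantee of CT-MLE | $d\sqrt{N(\sigma^2+1/m)}$ |
| Best possible with its equidistant schedule | $d\sqrt{N(\sigma^2+G^2/m^2)}$ |
| Best possible with any schedule | $d\sqrt{N(\sigma^2+G\sigma/m)}$ |

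Our contributions are the following.

- **Lower bounds.** We construct three-dimensional systems with bounded Lipschitz constants on which every agent needs $\widetilde\Omega(d^2\sigma^2/\epsilon^2)$ episodes and $\widetilde\Omega(d^2G\sigma/\epsilon^2)$ measurements (Theorem 7). The same systems show that the equidistant schedule is suboptimal whatever algorithm processes the data (Theorem 8).
- **A matching algorithm.** Optimistic maximum likelihood with a multiscale schedule attains the bounds of Theorem 7 (Theorem 5 and Corollary 6). This disproves the conjecture for Lipschitz systems. For rougher systems we also find the exact power of $\sigma$ (Corollary 11).
- **A multiscale comparison inequality.** We bound the Bellman error of a model by the variance of the return and by Hellinger distances between two-point transitions (Lemma B.6). The inequality requires no smoothness of the value function or of the competing model.

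**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The symbols $\widetilde O,\widetilde\Omega$ hide logarithms of the problem parameters. Variance is denoted by $\mathbb V$. The squared Hellinger distance is $\mathbb H^2(p\|q)=1-\int\sqrt{pq}=\frac12\int(\sqrt p-\sqrt q)^2$.

## 2 Additional Related Work

### 2.1 Continuous-time reinforcement learning

The closest work is Zhao et al. (2025b), whose setting and complexity measures we adopt. Treven et al. (2023) and Zhao et al. (2025a) learn from noisy observations of the drift, and the latter motivate these by pairs of states at a fixed small lag. Their bounds do not adapt to the variance of the return. Blanchet et al. (2026) obtain logarithmic regret for Euler models under curvature conditions, observing every step. Gao and Zhou (2022) and Guo et al. (2026) prove regret lower bounds for jump models, where observation times are not a resource that the agent allocates.

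Zhang et al. (2023) analyze the trade-off between step size and number of trajectories for Monte Carlo evaluation of linear-quadratic systems. Altmeyer (2021) studies the approximation of path integrals from equidistant samples, and Javeed and Hooker (2017) choose observation times to maximize Fisher information. To our knowledge, no earlier work determines how measurement complexity depends on the total variance.

### 2.2 Variance-aware reinforcement learning and variance reduction

We use the likelihood analysis of Agarwal et al. (2020) and Liu et al. (2022), and the eluder argument of Russo and Van Roy (2013). Converting Hellinger error into second-order regret follows Wang et al. (2024a,b).

Three older ideas inform our schedule. Telescoping over resolutions and sampling a random level come from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Value functions serve as martingale control variates in Henderson and Glynn (2002). Truncating at a threshold that depends on the level is familiar from chaining (Ossiander, 1987). Our hard instances combine the diffusion of Kolmogorov (1934) with the hypercube argument for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

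## 3 Problem Setup

**Stochastic Differential Equation Formulation.** A model $M=(f,g)$ and a policy $u\in\Pi$ determine the dynamics
$$dx(t)=f(x(t),u(x(t)))\,dt+g(x(t),u(x(t)))\,dw(t).$$
We assume that this defines a Markov process from every starting state in $\mathcal X$. Its transition density over a lag $s$ is $p_M(\cdot\mid u,x,s)$. The reference measure may depend on $(u,x,s)$ but not on $M$. For a reward function $b$, write $b_t=b(x(t),u(x(t)))$ and
$$V_M(u,x,s)=\mathbb E_M\Big[\int_s^T b_t\,dt\ \Big|\ x(s)=x\Big],\qquad R_M(u)=V_M(u,x_{\rm ini},0).$$

**Learning Protocol.** The true model $M^*$ belongs to a known class $\mathcal M$. In episode $n$, the agent runs a policy $u_n\in\Pi$ from $x_{\rm ini}$ and measures the trajectory $x_n(\cdot)$ at finitely many increasing times. It receives no other feedback. In our lower bounds, each policy, each next measurement time and the decision to stop may depend on all earlier observations and on internal randomness.

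**Performance Metrics.** Let $u^*$ maximize $R_{M^*}$, and let
$$\mathrm{Regret}(N)=\sum_{n=1}^N\big(R_{M^*}(u^*)-R_{M^*}(u_n)\big).$$
A policy is $\epsilon$-optimal if its value is within $\epsilon$ of $R_{M^*}(u^*)$. Suppose an agent returns such a policy with probability at least $2/3$, using $N$ episodes and $\mathbf m$ measurements in total. We call $N$ its *episode complexity*, $\mathbf m$ its *measurement complexity*, and $(1-\lambda)N+\lambda\mathbf m$ its *$\lambda$-total complexity*.

## 4 CTRL with Multiscale Measurements

Put $\Delta=T/m$ and split $[0,T]$ into the cells $[k\Delta,(k+1)\Delta]$, $0\le k<m$. At *level* $j$, a cell is split further into $2^j$ intervals of length $h_j=2^{-j}\Delta$.

**Algorithm 1 (Multiscale MLE).** The inputs are $N$, $m$, a depth $J$ and a radius $\beta$. For $n=1,\dots,N$:

1. Form the log-likelihood and the confidence set
$$\mathcal L_n(M)=\sum_{i<n}\sum_{k<m}\log p_M\big(x_i(t_{i,k})\mid y_{i,k}\big),\qquad \mathcal P_n=\Big\{M\in\mathcal M:\mathcal L_n(M)\ge\sup_{M'}\mathcal L_n(M')-\beta\Big\}.$$
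2. Choose $(u_n,M_n)$ to maximize $R_M(u)$ over $\Pi\times\mathcal P_n$.
3. For each cell $k$, independently draw times $s_{n,k}\le t_{n,k}$ by Algorithm 2.
4. Run $u_n$, measure at these times, and set $y_{n,k}=(u_n,\,x_n(s_{n,k}),\,t_{n,k}-s_{n,k})$.

Return a uniformly random one of $u_1,\dots,u_N$.

**Algorithm 2 (Random pair in cell $k$).**

1. Draw $j$ uniformly from $\{0,\dots,J\}$.
2. Draw a uniformly random level-$j$ interval $I=[s_I,t_I]$ of the cell, and a uniform point $\zeta\in I$.
3. Return $(k\Delta,s_I)$, $(s_I,t_I)$ or $(s_I,\zeta)$, each with probability $1/3$.

**Maximum Likelihood Estimation.** Steps 1 and 2 of Algorithm 1 are the optimistic rule of CT-MLE, and we likewise assume an oracle for the maximization. A pair with lag zero contributes nothing to the likelihood.

**Multiscale Measurement.** Each episode uses at most $2m$ measurements, which is the budget of CT-MLE with $m$ cells. The difference lies in the lags. A uniform point falls within $h$ of the grid with probability of order $h/\Delta$. Algorithm 2 gives every dyadic lag $h_j$ probability at least $1/(3J+3)$.

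## 5 Analysis of Multiscale MLE and Lower Bounds

**Assumption 1.** *The reward $b$ and the state $x_{\rm ini}$ are known, $0\le b\le1$, and $V_M\le1$ everywhere for all $M\in\mathcal M$.*

The bound on $V_M$ is the normalization used in the proofs of Zhao et al. (2025b). It holds automatically when $T\le1$.

**Definition 2.** *Under $M^*$ and $u$, the total variance and the unresolved variance at resolution $h\in(0,T]$ are*
$$\mathrm{Var}^u=\mathbb V\Big[\int_0^Tb_t\,dt\Big],\qquad \omega^u(h)=\int_0^T\mathbb E\,\mathbb V\big[b_t\mid x(h\lfloor t/h\rfloor)\big]\,dt.$$
*We set $\mathrm{Var}^\Pi=\sup_u\mathrm{Var}^u$.*

Since $b_t^2\le b_t$, we always have $\omega^u(h)\le\min\{1,T\}$. Under the Lipschitz conditions that Zhao et al. use to bound $\mathrm{Var}^u$, the unresolved variance is at most linear in $h$.

**Proposition 3.** *Suppose that $b$, the true drift and $u$ are Lipschitz with constants $L_b,L_f,L_u$, and that the true diffusion satisfies $\|g\|_F\le G$. Put $L=L_f(1+L_u)$ and $\kappa=L_b^2(1+L_u)^2G^2$. Then $\omega^u(h)\le\Lambda h$, where*
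$$\Lambda=\min\big\{\kappa Te^{2LT},\ \max\{e\kappa T,2L\}\big\}.$$

We call a problem *regular with noise level $G\le1$* if $T=1$ and these hypotheses hold for all $u\in\Pi$ with $L_b,L_f,L_u\le3$. Then $\Lambda\lesssim G^2$.

**Definition 4.** *For $y\in\mathcal Y=\Pi\times\mathcal X\times[0,T]$, let $\psi_M(y)=\mathbb H^2(p_M(\cdot\mid y)\|p_{M^*}(\cdot\mid y))$.*

*A sequence $y_1,y_2,\dots$ is an $\varepsilon$-eluder sequence if for each $i$ some $M$ satisfies $\sum_{l<i}\psi_M(y_l)\le\varepsilon<\psi_M(y_i)$. The eluder dimension at scale $\varepsilon_0$ is the greatest length of such a sequence over all $\varepsilon\ge\varepsilon_0$.*

*The bracketing number at scale $\varepsilon_0$ is the least number of pairs $\underline p\le\overline p$ with $\sup_y\int(\overline p-\underline p)(\cdot\mid y)\le\varepsilon_0$ such that every $p_M$ lies between the two functions of some pair.*

These are the complexity measures of Zhao et al., with the usual maximum over scales made explicit. Let $d_E\ge1$ and $\mathcal C$ bound the eluder dimension and the bracketing number at scale $1/(mN)$.

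**Theorem 5.** *Under Assumption 1, set $\beta=2\log(\mathcal C/\delta)+2$, $\Gamma=(J+1)\,d_E\beta\log(emN)$ and*
$$W^u=\min_{0\le\ell\le J}\big\{2^\ell\,\mathrm{Var}^u+\Delta\,\omega^u(2^{-\ell}\Delta)\big\}.$$
*With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(N)\lesssim(1+\Delta)\Gamma+\sqrt{\Gamma\sum_{n=1}^NW^{u_n}}.$$

*Proof sketch.* The full proof is in Appendix B.

- Over an interval $I$, the reward collected equals the drop $D_I$ of the true value function plus a martingale increment. The variances of these increments sum to $\mathrm{Var}^u$. On a short interval the reward is nearly determined by the initial state, so two measurements can test this relation.
- Testing one of $2^\ell$ intervals requires an importance weight $2^\ell$. Under a wrong model $D_I$ can be of order one, so a direct argument would put a factor $2^\ell$ in the additive term. We therefore clip $D_I$ to $[0,|I|]$, which contains the reward collected on $I$.
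- We recover what clipping removes by telescoping over the coarser levels. The correction at level $j$ has size $O(h_j)$, which cancels its weight $2^j$. Its second moment is controlled by the martingale increments.

The choice $\ell=0$ gives $W^u\le\mathrm{Var}^u+T\Delta$, the quantity in the bound for CT-MLE. The best level is chosen only in the analysis.

**Corollary 6.** *Let $d\ge\max\{d_E,\beta\}$, and suppose $\omega^u(h)\le\Lambda h$ for all $u$ and $h$. With $J=\lceil\log_2(1+N\Lambda\Delta^2)\rceil$, the bound of Theorem 5 is*
$$\widetilde O\Bigg((1+\Delta)d^2+d\sqrt{\sum_{n=1}^N\Big(\mathrm{Var}^{u_n}+\Delta\sqrt{\Lambda\,\mathrm{Var}^{u_n}}\Big)}\Bigg).$$
*For a regular problem with noise level $G$ and $\mathrm{Var}^\Pi\le\sigma^2$, the choice $J=\lceil\log_2N\rceil$ gives*
$$\mathrm{Regret}(N)=\widetilde O\Big(d^2+d\sqrt{N(\sigma^2+G\sigma/m)}\Big).\tag{1}$$
*If also $\lambda\in(0,1]$ and $m=\lceil1/\lambda\rceil$, the $\lambda$-total complexity is*
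$$\widetilde O\Big(\frac{d^2}{\epsilon}+\frac{d^2(\sigma^2+\lambda G\sigma)}{\epsilon^2}\Big).\tag{2}$$

We now show that the leading terms cannot be improved. Fix an integer $d\ge1$ and $0<\sigma\le G\le1$, and put $\iota=\log(e/\sigma)$. A *$(d,G,\sigma)$-class* is a class of $2^d$ models such that, whichever of them is true:

- the problem is regular with noise level $G$ and satisfies Assumption 1;
- $\mathrm{Var}^\Pi\le\sigma^2$;
- the eluder dimension is $O(d\log(2d))$ at every scale.

The bracketing number is at most $2^d$, so (1) and (2) apply to every such class.

**Theorem 7 (All schedules).**

*(a) For all $N,m\ge1$ there is a $(d,G,\sigma)$-class on which every agent that takes at most $2mN$ measurements in expectation has, for some true model,*
$$\mathbb E\,\mathrm{Regret}(N)\gtrsim\min\Big\{N,\ d\sqrt{N(\sigma^2+G\sigma/m)/\iota}\Big\}.$$

*(b) For every $\epsilon\le1/320$ there is a $(d,G,\sigma)$-class with the following property. If an agent returns an $\epsilon$-optimal policy with probability at least $2/3$ under every model, then under some model both*
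$$\mathbb E\,N\gtrsim\frac{d^2\sigma^2}{\iota\,\epsilon^2}\qquad\text{and}\qquad\mathbb E\,\mathbf m\gtrsim\frac{d^2G\sigma}{\iota\,\epsilon^2}.$$

**Theorem 8 (Restricted schedules).** *For all $N,m\ge1$, each of the following holds on some $(d,G,\sigma)$-class, for the worst true model.*

*(a) Every agent that measures at the times $k/m$ and at one independent uniform time in each cell has*
$$\mathbb E\,\mathrm{Regret}(N)\gtrsim\min\Big\{N,\ \frac d\iota\sqrt{N(\sigma^2+G^2/m^2)}\Big\}.$$

*(b) Every agent that measures at most once per episode has $\mathbb E\,\mathrm{Regret}(N)\gtrsim\min\{N,\,dG\sqrt{N/\iota}\}$.*

*Proof sketch.* The full proofs are in Appendix C.

- A disturbance with noise level about $G$ enters the reward. A second coordinate records its integral and takes that reward back later. Only the noise of this record, of size about $\sigma$, affects the return.
- The policy adds an unknown drift to the record. Over a lag $s$, the signal is proportional to $s$. The noise has variance about $\sigma^2s+G^2s^3$, where the second term comes from the unobserved path of the disturbance.
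- One measurement therefore carries information of order at most $s/(\sigma^2+G^2s^2)\le1/(2G\sigma)$. Only lags near $\sigma/G$ come close to this maximum.

**Remark 9.** Since $G\ge\sigma$, Theorem 7(b) matches the second term of (2) for every $\lambda\in(0,1]$. The optimal cell length is about $\lambda$ and requires no estimate of the variance. At $\lambda=1$, the measurement complexity is proportional to $\sqrt{\mathrm{Var}^\Pi}$ until the term $d^2/\epsilon$ takes over. It therefore depends on the instance even when the noise level is held fixed.

**Remark 10.** Theorem 8(a) is also tight. With $J=0$, Algorithm 1 uses only measurements from that schedule, and $W^u\lesssim\sigma^2+G^2/m^2$. Now take $G=1$, $\sigma=1/N$ and $N\ge d^2$. Two multiscale measurements per episode give regret $\widetilde O(d^2)$. The equidistant schedule with the same budget forces $\widetilde\Omega(d\sqrt N)$, as does any schedule with one measurement per episode. In all three cases the squared gaps in an episode sum to $\Theta(1)$, so that sum does not determine the attainable regret.

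The square root in Remark 9 reflects the linear growth of $\omega^u$. Other growth rates give other powers.

**Corollary 11.** *Let $\alpha\in[0,1]$, $\sigma\in(0,1]$ and $\epsilon\le1/320$. Consider problems with $T=1$, $\max\{d_E,\beta\}=\widetilde O(d)$, $\mathrm{Var}^\Pi\le\sigma^2$ and $\omega^u(h)\le h^\alpha$ for all $u,h$. Up to logarithms and an additive $d^2/\epsilon$, their worst-case measurement complexity is*
$$d^2\,\sigma^{2\alpha/(1+\alpha)}/\epsilon^2.$$

On this scale, the conjectured independence from the variance holds only at $\alpha=0$, where rewards may fluctuate arbitrarily fast.

## 6 Conclusion and Limitations

**Conclusion.** For Lipschitz systems, the number of episodes scales with the variance of the return and the number of measurements with its standard deviation. The term $1/m$ in the regret bound of CT-MLE can be reduced to $G^2/m^2$ under its equidistant schedule, and to $G\sigma/m$ under a multiscale schedule. Neither can be reduced further, apart from logarithms.

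**Limitations.** We do not show that the additive term $d^2$ is optimal. The upper bounds hold for every horizon, but the lower bounds are proved for $T=1$. Like CT-MLE, our algorithm needs an optimization oracle and exact state measurements. Sensor noise would limit the usefulness of short lags and could change the rates.

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- R. Altmeyer (2021). Approximation of occupation time functionals. *Bernoulli* 27.
- J. Blanchet, L. Hao, R. Xu (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.
- X. Gao, X. Y. Zhou (2022). Square-root regret bounds for continuous-time episodic Markov decision processes. arXiv:2210.00832.
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.
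- K. Guo, V. Iverson, S. Wijetunga, W. Chang (2026). Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs. arXiv:2609.23127.
- S. Henderson, P. Glynn (2002). Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research* 27.
- A. Javeed, G. Hooker (2017). Timing observations of diffusions. arXiv:1709.00771.
- A. Kolmogorov (1934). Zufällige Bewegungen. *Annals of Mathematics* 35.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- M. Ossiander (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* 15.
- C.-H. Rhee, P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.
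- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- L. Treven, J. Hübotter, B. Sukhija, F. Dörfler, A. Krause (2023). Efficient exploration in continuous-time model-based reinforcement learning. arXiv:2310.19848.
- K. Wang, O. Oertell, A. Agarwal, N. Kallus, W. Sun (2024a). More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*.
- Z. Wang, D. Zhou, J. Lui, W. Sun (2024b). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv preprint.
- Z. Zhang, J. Kirschner, J. Zhang, F. Zanini, A. Ayoub, M. Dehghan, D. Schuurmans (2023). Managing temporal resolution in continuous value estimation: A fundamental trade-off. *NeurIPS*; arXiv:2212.08949.
- R. Zhao, Y. Yu, A. Y. Zhu, C. Yang, D. Zhou (2025a). Sample and computationally efficient continuous-time reinforcement learning with general function approximation. *UAI*; arXiv:2505.14821.
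- R. Zhao, Y. Yu, R. Wang, C. Huang, D. Zhou (2025b). Instance-dependent continuous-time reinforcement learning via maximum likelihood estimation. arXiv:2508.02103.

## A Additional Results from Main Paper

### A.1 Proof of Proposition 3

Let $x,x'$ be independent solutions with the same starting state, and put $\phi(s)=\frac12\mathbb E\|x(s)-x'(s)\|^2$. Itô's formula gives $\phi'\le2L\phi+G^2$, so $\phi(s)\le G^2se^{2Ls}$ by Grönwall's lemma. Hence
$$\mathbb V[b_s\mid x(0)]\le L_b^2(1+L_u)^2\phi(s)\le\kappa se^{2Ls},$$
and $\omega^u(h)\le\kappa The^{2Lh}$. This gives the first expression in $\Lambda$, and the second when $2Lh\le1$. When $2Lh>1$, use $\omega^u(h)\le1\le2Lh$. ∎

### A.2 Proof of Corollary 6

Write $v=\mathrm{Var}^u$ and $c=\Lambda\Delta^2$, so that $W^u\le2^\ell v+2^{-\ell}c$ for all $\ell\le J$. Take the least $\ell\le J$ with $4^\ell v\ge c$.

- If $\ell=0$, then $W^u\le2v$.
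- If $\ell\ge1$, then $c\le4^\ell v<4c$, so $W^u\le3\sqrt{vc}$.
- If there is no such $\ell$, the choice $\ell=J$ gives $W^u\le2^{1-J}c$.

Thus $W^u\le2v+3\sqrt{vc}+2^{1-J}c$. The last term is $O(1/N)$ for either stated choice of $J$, and both regret bounds follow.

For (2), take $\delta=1/10$ and $N$ of the order (2), large enough that the bound (1) is at most $N\epsilon/10$. By Markov's inequality, the output is $\epsilon$-optimal with probability at least $0.8\cdot0.9>2/3$. The cost is at most $(1-\lambda+2\lambda m)N\le5N$. ∎

## B Proof of the Upper Bound

### B.1 Auxiliary lemmas

The first two lemmas are standard. We include their short proofs.

**Lemma B.1.** *If $|F|\le B$, then*
$$|\mathbb E_QF-\mathbb E_PF|\le\sqrt{8\,\mathbb E_P[F^2]\,\mathbb H^2(P\|Q)}+2B\,\mathbb H^2(P\|Q).$$

*Proof.* Integrate $F$ against $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, and apply Cauchy–Schwarz to the first term. ∎

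In the next two lemmas, $P$ and $Q$ are the laws of two Markov chains $x_0,\dots,x_r$ with the same initial state. We write $\psi_k$ for the squared Hellinger distance between their transition kernels out of $x_k$.

**Lemma B.2.** $\mathbb H^2(P\|Q)\le r\sum_{k<r}\mathbb E_P\psi_k$.

*Proof.* Let $P^{(k)}$ follow $P$ for $k$ steps and $Q$ afterwards. Then $\mathbb H^2(P^{(k)}\|P^{(k+1)})=\mathbb E_P\psi_k$. Apply the triangle inequality for $\mathbb H$, then Cauchy–Schwarz. ∎

**Lemma B.3.** *Let $\varrho=\mathbb E_P\min\{1,\sum_{k<r}\psi_k\}$. Every function $Y$ of the chain with values in $[0,1]$ satisfies $\mathbb E_QY\le4\mathbb E_PY+20\varrho$.*

*Proof.* Let $L_k\in[0,\infty]$ be the square root of the likelihood ratio $dQ/dP$ of $(x_0,\dots,x_k)$. Let $\tau$ be the first $k<r$ with $L_k>2$ or $\sum_{i\le k}\psi_i>1$, and let $\tau=r$ if there is none. Write $P_\tau,Q_\tau$ for the laws of the stopped chain. Since $\mathbb E_P[L_{k+1}\mid x_0,\dots,x_k]=L_k(1-\psi_k)$,
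$$\mathbb H^2(P_\tau\|Q_\tau)=1-\mathbb E_PL_\tau=\mathbb E_P\sum_{k<\tau}L_k\psi_k\le2\varrho.$$

On $\{L_\tau>2\}$ we have $dQ_\tau\le4(\sqrt{dQ_\tau}-\sqrt{dP_\tau})^2$. This event therefore has $Q$-probability at most $16\varrho$.

On $\{L_\tau\le2\}$ we have $dQ_\tau\le4\,dP_\tau$. The part with $\tau=r$ contributes at most $4\mathbb E_PY$. The part with $\tau<r$ forces $\sum_k\psi_k>1$, so it contributes at most $4\varrho$. ∎

### B.2 Lemmas on confidence sets

**Lemma B.4.** *With probability at least $1-\delta$, for all $n\le N$ we have $M^*\in\mathcal P_n$ and $\sum_{i<n}\sum_k\psi_{M_n}(y_{i,k})\le2\beta$.*

*Proof.* The measurement times are independent of the trajectory, and the pairs are ordered in time. Given $y_{i,k}$ and all earlier data, the state $x_i(t_{i,k})$ therefore has density $p^*=p_{M^*}(\cdot\mid y_{i,k})$.

Put $\varepsilon_0=1/(mN)$. For an upper bracket $\overline p$, let $A(y)=\int\sqrt{\overline p\,p^*}$. Since $Ae^{1-A}\le1$, the running product of $e^{1-A}\sqrt{\overline p/p^*}$ over the data is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ all these products stay below $\mathcal C/\delta$.

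If $p_M$ lies in the bracket of $\overline p$, then
$$\psi_M\le\int(\sqrt{\overline p}-\sqrt{p^*})^2+\int(\sqrt{\overline p}-\sqrt{p_M})^2\le2(1-A)+2\varepsilon_0.$$
Using $p_M\le\overline p$, we obtain for all $n$ and $M$
$$\sum_{i<n}\sum_k\psi_M(y_{i,k})+\mathcal L_n(M)-\mathcal L_n(M^*)\le2\log(\mathcal C/\delta)+2=\beta.$$
Dropping the first sum shows that $M^*\in\mathcal P_n$. Taking $M=M_n\in\mathcal P_n$ gives the second claim. ∎

**Lemma B.5.** *Let $X_n=\min\{1,\sum_k\psi_{M_n}(y_{n,k})\}$. On the event of Lemma B.4, $\sum_nX_n\lesssim d_E\beta\log(emN)$.*

*Proof.* Keep the index $(n,k)$ if $\sum_{k'<k}\psi_{M_n}(y_{n,k'})<1$. Then $\sum_nX_n$ is at most the sum of $\psi_{M_n}(y_{n,k})$ over kept indices. For each kept $(n,k)$, the function $\psi_{M_n}$ sums to at most $2\beta+1$ over all earlier kept points.

Fix $\varepsilon\ge1/(mN)$ and start with $\lceil(2\beta+1)/\varepsilon\rceil$ empty lists. Go through the kept indices with $\psi_{M_n}(y_{n,k})>\varepsilon$ in order. Append each $y_{n,k}$ to a list on which $\psi_{M_n}$ sums to at most $\varepsilon$, which exists by the pigeonhole principle.

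Each list is an $\varepsilon$-eluder sequence, so there are at most $d_E(1+(2\beta+1)/\varepsilon)$ such indices. Integrate this count over $\varepsilon\in[1/(mN),1]$. The range $\varepsilon<1/(mN)$ contributes at most $1$. ∎

### B.3 Lemmas about regret decomposition

Fix a policy $u$, a model $M$ and a level $\ell\le J$. Let $P$ and $Q$ be the laws under $M^*$ and $M$. Abbreviate $V(x,t)=V_{M^*}(u,x,t)$ and $\psi(x,s)=\psi_M(u,x,s)$. For an interval $I=[s_I,t_I]$, define
$$B_I=\int_Ib_t\,dt,\qquad D_I=V(x(s_I),s_I)-V(x(t_I),t_I),\qquad Z_I=B_I-D_I.$$
All three are additive over adjacent intervals. Under $P$, the $Z_I$ are increments of the bounded martingale $\int_0^tb_s\,ds+V(x(t),t)$, so they are orthogonal on non-overlapping intervals.

For $t$ in a level-$\ell$ interval $I$, let $\bar b_t$ be the expectation of $b_t$ given $x(s_I)$, computed with the true kernel. It is a fixed function of $(t,x(s_I))$, and we use the same function under $Q$.

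Let $K$ be cell $k$, and let a superscript $x$ mean that the process starts from $x$ at time $k\Delta$. Define
$$\mathcal E_k(x)=\mathbb E^x_QZ_K,\qquad v_k(x)=\mathbb E^x_PZ_K^2,\qquad \omega_k(x)=\int_K\mathbb E_P^x(b_t-\bar b_t)^2dt,$$
and $W_k=2^\ell v_k+\Delta\omega_k$. With $x_k=x(k\Delta)$, orthogonality gives
$$\mathbb E_P\sum_kW_k(x_k)=2^\ell\,\mathrm{Var}^u+\Delta\,\omega^u(h_\ell).\tag{3}$$
Finally, let $\bar\psi_k(x)=\mathbb E_P^x\,\psi(x(s),t-s)$, where $(s,t)$ is drawn by Algorithm 2.

**Lemma B.6 (Multiscale comparison).** *For all $k$ and $x$,*
$$|\mathcal E_k(x)|\lesssim\sqrt{(J+1)\,W_k(x)\,\bar\psi_k(x)}+(J+1)(1+\Delta)\,\bar\psi_k(x).$$

*Proof.* Drop $k$ and $x$ from $v,\omega,W,\bar\psi$, and write $\mathbb E=\mathbb E_P^x$. Let $\mathcal I_j$ be the set of level-$j$ intervals of $K$, and let $\zeta_I$ be an independent uniform point of $I$. Put
$$A_j=2^{-j}\sum_{I\in\mathcal I_j}\Big(\psi(x,s_I-k\Delta)+\mathbb E\,\psi(x(s_I),h_j)+\mathbb E\,\psi(x(s_I),\zeta_I-s_I)\Big).$$
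By the definition of Algorithm 2, $\sum_{j\le J}A_j=3(J+1)\bar\psi$.

Let $\hat D_I$ be the projection of $D_I$ onto $[0,|I|]$. Then
$$|\hat D_I-c|\le|D_I-c|\quad\text{for all }c\in[0,|I|],\qquad\text{and}\qquad|\hat D_I-D_I|\le|Z_I|.\tag{4}$$
The second inequality holds because $B_I\in[0,|I|]$.

Write $I',I''$ for the halves of $I$. For $I\in\mathcal I_\ell$, put $\bar B_I=\int_I\bar b_t\,dt$. The following identity holds on every path, because the double sum telescopes:
$$Z_K=(\hat D_K-D_K)+\sum_{j=1}^{\ell}\sum_{I\in\mathcal I_{j-1}}(\hat D_{I'}+\hat D_{I''}-\hat D_I)+\sum_{I\in\mathcal I_\ell}(\bar B_I-\hat D_I)+\sum_{I\in\mathcal I_\ell}(B_I-\bar B_I).$$
Since $\mathbb E Z_K=0$, we have $\mathcal E_k(x)=(\mathbb E_Q^x-\mathbb E_P^x)Z_K$. We apply Lemma B.1 to each summand $F$ separately. Below, $\mathbb H_F^2$ is the squared Hellinger distance between the two laws of the variables on which $F$ depends.

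*(i) The first term.* It depends only on $x((k+1)\Delta)$. We have $|F|\le|D_K|\le1$ and $\mathbb H_F^2=\psi(x,\Delta)\le A_0$. By (4), $\mathbb EF^2\le v$.

*(ii) The terms with index $j$.* Both $\hat D_{I'}+\hat D_{I''}$ and $\hat D_I$ lie in $[0,2h_j]$, so $|F|\le2h_j$. By (4) and additivity,
$$|F|\le|\hat D_{I'}+\hat D_{I''}-D_{I'}-D_{I''}|\le|Z_{I'}|+|Z_{I''}|.$$
Hence $\sum_I\mathbb EF^2\le2v$. The term depends on the states at the endpoints and the midpoint of $I$. Lemma B.2 gives
$$\mathbb H_F^2\le3\Big(\psi(x,s_{I'}-k\Delta)+\mathbb E\,\psi(x(s_{I'}),h_j)+\mathbb E\,\psi(x(s_{I''}),h_j)\Big),$$
so $\sum_I\mathbb H_F^2\le3\cdot2^jA_j$.

*(iii) The terms $\bar B_I-\hat D_I$.* Here $|F|\le h_\ell$, and (4) gives $|F|\le|\bar B_I-D_I|\le|Z_I|+|B_I-\bar B_I|$. By Cauchy–Schwarz in time, $\sum_I\mathbb EF^2\le2v+2h_\ell\omega$. The term depends only on the endpoint states of $I$, so Lemma B.2 gives $\sum_I\mathbb H_F^2\le2\cdot2^\ell A_\ell$.

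*(iv) The terms $B_I-\bar B_I$.* Under both laws, such a term has the same mean as $F=h_\ell(b_{\zeta_I}-\bar b_{\zeta_I})$. This is a function of $(\zeta_I,x(s_I),x(\zeta_I))$, with $|F|\le h_\ell$ and $\sum_I\mathbb EF^2=h_\ell\omega$. Applying Lemma B.2 given $\zeta_I$ and averaging gives $\sum_I\mathbb H_F^2\le2\cdot2^\ell A_\ell$.

Now apply Lemma B.1, use Cauchy–Schwarz within each group, and recall that $2^jh_j=\Delta$:
$$|\mathcal E_k(x)|\lesssim\sum_{j=0}^\ell\sqrt{2^jvA_j}+\sqrt{\Delta\omega A_\ell}+A_0+\Delta\sum_{j=0}^\ell A_j\lesssim\sqrt{W\sum_{j\le J}A_j}+(1+\Delta)\sum_{j\le J}A_j.$$
The last step uses Cauchy–Schwarz and $\sum_{j\le\ell}2^j\le2^{\ell+1}$. ∎

The next lemma passes from one cell to a whole episode without losing a factor of $m$.

**Lemma B.7.** *Run $u$ for one episode under $M^*$, with pairs $(s_k,t_k)$ drawn by Algorithm 2. Let $\xi_k=\psi(x(s_k),t_k-s_k)$ and $X=\min\{1,\sum_k\xi_k\}$. For every $\eta>0$,*
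$$|R_M(u)-R_{M^*}(u)|\lesssim\eta W^u+c_\eta\,\mathbb EX,\qquad c_\eta=(J+1)(1+\Delta+1/\eta).$$

*Proof.* Choose $\ell$ to attain the minimum in $W^u$. The function $\Phi_k(x)=V_M(u,x,k\Delta)-V(x,k\Delta)$ satisfies $|\Phi_k|\le1$, $\Phi_m=0$ and
$$\Phi_k(x)=\mathcal E_k(x)+\mathbb E_Q^x\Phi_{k+1}(x_{k+1}).$$
Let $\tau$ be the first $k<m$ with $\sum_{i\le k}|\mathcal E_i(x_i)|>1$, or $m$ if there is none. Optional stopping gives
$$|R_M(u)-R_{M^*}(u)|=\Big|\mathbb E_Q\Big[\sum_{k<\tau}\mathcal E_k(x_k)+\Phi_\tau(x_\tau)\Big]\Big|\le2\,\mathbb E_QY,\qquad Y=\min\Big\{1,\sum_k|\mathcal E_k(x_k)|\Big\}.$$

Put $\bar X=\min\{1,\sum_k\bar\psi_k(x_k)\}$. Lemma B.6 and the AM–GM inequality give
$$Y\lesssim\eta\sum_kW_k(x_k)+c_\eta\bar X.$$
Also $\psi(x_k,\Delta)\le3(J+1)\bar\psi_k(x_k)$. Lemma B.3 for the chain $(x_k)$, together with (3), now yields
$$\mathbb E_QY\lesssim\eta W^u+c_\eta\,\mathbb E_P\bar X.$$

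It remains to show that $\mathbb E_P\bar X\le3\,\mathbb EX$. Let $\chi_k$ be the indicator of $\sum_{i<k}\xi_i<1$. Condition on the path up to time $k\Delta$ and on the earlier pairs. Then $\chi_k$ is determined and $\xi_k$ has mean $\bar\psi_k(x_k)$. Moreover,
$$\bar X\le\sum_k\chi_k\bar\psi_k(x_k)+\mathbf 1\Big\{\sum_k\xi_k\ge1\Big\}.$$
The first term has the same mean as $\sum_k\chi_k\xi_k$, which is at most $2X$ because $\xi_k\le1$. The second term is at most $X$. ∎

### B.4 Proof of Theorem 5

Let $\mathbb E_n$ denote expectation given the episodes before $n$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_{i\le n}(\frac12\mathbb E_iX_i-X_i)$ is a supermartingale. So with probability at least $1-\delta$,
$$\sum_n\mathbb E_nX_n\le2\sum_nX_n+2\log(1/\delta).$$

Intersect this event with that of Lemma B.4. Optimism gives $R_{M^*}(u^*)\le R_{M_n}(u_n)$. Lemmas B.5 and B.7 then give, for all $\eta>0$ simultaneously,
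$$\mathrm{Regret}(N)\lesssim\eta\sum_nW^{u_n}+(1+\Delta+1/\eta)\,\Gamma.$$
Minimizing over $\eta$ proves the theorem. ∎

## C Proofs of the Lower Bounds

### C.1 The hard family

Let $T=1$, $\sigma\in(0,1]$ and $a=1/(32\sqrt\iota)$. Take parameters satisfying
$$0<h\le1,\qquad1\le\nu\le1/h,\qquad\sigma^2\le\nu h^2,\qquad0<\gamma\le1/(8d).\tag{5}$$
Controls lie in $[-1,1]^d$, and $\Pi$ consists of the constant policies $u\in\{\pm1\}^d$. Models are indexed by $\theta\in\{\pm1\}^d$. Put $\mu=\gamma\langle\theta,u\rangle$, so that $|\mu|\le1/8$.

The state $(z,r,c)\in\mathbb R^3$ consists of a disturbance, a record and a clock. It starts at the origin and follows
$$dz=-\nu z\,dt+\frac{a\sigma}h\,dw_1,\qquad dr=(\mu\bar c-z-\nu r)\,dt+a\sigma\,dw_2,\qquad dc=dt,$$
where $\bar c$ is the projection of $c$ onto $[0,1]$. With $[\cdot]$ denoting projection onto $[-\frac14,\frac14]$, the reward is
$$b=\tfrac12+(1-\bar c)\,[z+\nu r]+[r]\in[0,1].$$

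For Theorems 7 and 8 we take $\nu=1$ and $h=\sigma/G$, which satisfy (5). Then $L_b,L_f\le3$, $L_u=0$ and $\|g\|_F=a\sqrt{G^2+\sigma^2}\le G$. The problem is therefore regular with noise level $G$.

Given the current state, the pair $(z,r)$ after a lag $s$ is Gaussian. Solving the linear equations shows that its centered version has the law of
$$\Big(\frac{a\sigma}h\int_0^se^{-\nu v}dw_1(v),\ \ -\frac{a\sigma}h\int_0^sve^{-\nu v}dw_1(v)+a\sigma\int_0^se^{-\nu v}dw_2(v)\Big).\tag{6}$$
The parameter $\mu$ affects only the mean of $r$, and does so linearly. We write $\bar s=\min\{s,1/\nu\}$ and $\rho(s)=\sigma^2\bar s/h^2$. By (5), $\rho(s)\le1$.

### C.2 Lemmas on variance, information and complexity

**Lemma C.1.** *For all $\theta$ and $u$, we have $\mathrm{Var}^u\le\sigma^2$ and $\omega^u(s)\le\rho(s)$. Moreover,*
$$R_\theta(\theta)-R_\theta(u)\ge\tfrac\gamma4\,\mathrm{Ham}(u,\theta),$$
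*where $\mathrm{Ham}$ is the Hamming distance.*

*Proof.* Use (6), $\nu h\le1$ and the inequality $1+t^2\le e^t$ for $t\ge0$. The conditional variances of $z$ and $\nu r$ after a lag $s$ are both at most
$$\frac{a^2\sigma^2}{h^2}\int_0^s(1+\nu^2v^2)e^{-2\nu v}dv\le a^2\rho(s).$$
Projection does not increase variance, so the conditional variance of $b$ is at most $9a^2\rho(s)\le\rho(s)$. Since $\rho$ is nondecreasing, this proves the bound on $\omega^u$.

The process $(1-t)r(t)$ vanishes at $t=0$ and $t=1$. Integrating its differential gives
$$\int_0^1\big((1-t)(z+\nu r)+r\big)\,dt=\frac\mu6+a\sigma\int_0^1(1-t)\,dw_2.\tag{7}$$
The noise $w_1$ has cancelled, and it remains to account for the projections in $b$.

We have $\mathbb Ez(t)=0$ and $\mathbb Er(t)=\mu\phi(t)$, where $\phi(t)=\int_0^tve^{-\nu(t-v)}dv\in[0,1/\nu]$. So each $U\in\{z(t)+\nu r(t),\,r(t)\}$ is Gaussian with $|\mathbb EU|\le1/8$ and standard deviation at most $2a$. A standard normal $\xi$ satisfies $\mathbb E(|\xi|-q)_+^2\le e^{-q^2/2}$ for $q\ge0$. Hence
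$$\mathbb E(U-[U])^2\le\mathbb E\big(|U-\mathbb EU|-\tfrac18\big)_+^2\le4a^2e^{-1/(512a^2)}=4a^2e^{-2\iota}\le4a^2\sigma^2.$$
By (7) and Minkowski's inequality, $\sqrt{\mathrm{Var}^u}\le a\sigma+4a\sigma\le\sigma$.

Finally, the value depends on $(\theta,u)$ only through $\mu$. Call it $R(\mu)$. Chebyshev's inequality gives $\mathbb P(|U|<\frac14)\ge1-256a^2\ge\frac34$. Therefore, for $|\mu|\le1/8$,
$$R'(\mu)\ge\frac34\int_0^1\big((1-t)\nu+1\big)\phi(t)\,dt=\frac34\cdot\frac16=\frac18,$$
where the integral is evaluated by taking expectations in (7). Replacing $u$ by $\theta$ increases $\mu$ by $2\gamma\,\mathrm{Ham}(u,\theta)$, which gives the last claim. ∎

**Lemma C.2.** *Consider a measurement at time $t\le1$, given the state at time $t-s$, where $s>0$. The Kullback–Leibler divergence between its laws under $\mu$ and $\mu'$ is $\frac12(\mu-\mu')^2S(t,s)$, where*
$$S(t,s)\le\frac{e^2t^2}{a^2\sigma^2}\cdot\frac{\bar s}{1+\bar s^2/(12h^2)}\lesssim\frac\iota{\sigma^2}\min\{s,h\}.\tag{8}$$

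*Proof.* The two Gaussian laws have the same covariance. Their means differ only in $r$, by $(\mu-\mu')\int_0^s(t-v)e^{-\nu v}dv$, and this integral is at most $t\bar s$. So $S(t,s)$ is at most $(t\bar s)^2$ divided by the conditional variance of $r$ given $z$. By (6), that variance is
$$\min_{q\in\mathbb R}\mathbb V[r+qz]=a^2\sigma^2\min_q\int_0^se^{-2\nu v}\Big(1+\frac{(v-q)^2}{h^2}\Big)dv\ge\frac{a^2\sigma^2}{e^2}\Big(\bar s+\frac{\bar s^3}{12h^2}\Big).$$
The last step restricts the integral to $[0,\bar s]$. The second inequality in (8) follows from $1+\bar s^2/(12h^2)\ge\max\{1,\bar s/(\sqrt3h)\}$. ∎

**Lemma C.3.** *For every true parameter $\theta^*$, the eluder dimension of the family is $O(d\log(2d))$ at every scale.*

*Proof.* The formula for the Hellinger distance between Gaussians with equal covariance gives
$$\psi_\theta(u,x,s)=1-\exp\big(-q(x,s)\langle v,u\rangle^2\big),\qquad v=(\theta-\theta^*)/2\in\{0,\pm1\}^d,$$
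where $q(x,s)\ge0$ does not depend on $\theta$.

Take an $\varepsilon$-eluder sequence $(u_i,x_i,s_i)_{i\le n}$ with witnesses $v_i$. We may assume $\varepsilon<1$. Put $\varepsilon'=-\log(1-\varepsilon)$ and $q_i=\min\{2,\,q(x_i,s_i)/\varepsilon'\}$. The function $-\log(1-t)$ is increasing and superadditive, and $\langle v_i,u_i\rangle$ is a nonzero integer. Therefore
$$\sum_{l<i}q_l\langle v_i,u_l\rangle^2\le1<q_i\langle v_i,u_i\rangle^2.$$

Let $\Sigma_i=d^{-1}\mathrm{Id}+\sum_{l<i}q_lu_lu_l^\top$. Then $v_i^\top\Sigma_iv_i\le2$, so Cauchy–Schwarz gives $q_iu_i^\top\Sigma_i^{-1}u_i>1/2$. Hence $\det\Sigma_{i+1}>\frac32\det\Sigma_i$. Since $\mathrm{tr}\,\Sigma_{n+1}\le1+2dn$, we obtain
$$(3/2)^n\le\det(d\,\Sigma_{n+1})\le(1+2dn)^d.$$
This implies $n\lesssim d\log(2d)$. ∎

With $\nu=1$ and $h=\sigma/G$, the family is thus a $(d,G,\sigma)$-class for every admissible $\gamma$.

For any agent, let $\mathcal S$ be the sum of $S(t,s)$ over all its measurements. Here $s$ is the time since the previous measurement in the episode, or since the start of the episode. The lags in one episode sum to at most $1$, so (8) gives, on every run,
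$$\mathcal S\lesssim\frac\iota{\sigma^2}\min\{N,\ h\,\mathbf m\}.\tag{9}$$

**Lemma C.4.** *Suppose $\mathbb E_\theta\mathcal S\le1/(100\gamma^2)$ for all $\theta$. Then every policy $\hat u$ computed from the agent's transcript satisfies*
$$2^{-d}\sum_\theta\mathbb E_\theta\,\mathrm{Ham}(\hat u,\theta)\ge0.45\,d.$$

*Proof.* Let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Under every policy, this flip changes $\mu$ by exactly $2\gamma$ in absolute value. The agent's decision rules are the same under both models. The chain rule and Lemma C.2 therefore give, for the laws of the transcript,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})=2\gamma^2\,\mathbb E_\theta\mathcal S\le1/50.$$
For a transcript of random length, this follows by truncating it and taking the monotone limit.

By Pinsker's inequality, the total variation distance is at most $1/10$. Hence
$$\mathbb P_\theta(\hat u_i\ne\theta_i)+\mathbb P_{\theta^i}(\hat u_i=\theta_i)\ge0.9.$$
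Average over $\theta$ and sum over $i$. ∎

### C.3 Proof of Theorems 7 and 8

Take $\nu=1$ and $h=\sigma/G$, so that $\bar s=s$. Suppose that the restriction on the agent guarantees $\mathbb E_\theta\mathcal S\le\bar{\mathcal S}$, with $\bar{\mathcal S}$ independent of $\theta$ and $\gamma$. Choose
$$\gamma=\min\Big\{\frac1{8d},\ \frac1{10\sqrt{\bar{\mathcal S}}}\Big\}.$$
Apply Lemma C.4 to each $u_n$ and use Lemma C.1:
$$\max_\theta\mathbb E_\theta\,\mathrm{Regret}(N)\ge\frac{0.45}4N\gamma d\gtrsim\min\Big\{N,\ \frac{dN}{\sqrt{\bar{\mathcal S}}}\Big\}.\tag{10}$$
The three regret bounds follow by substituting the appropriate $\bar{\mathcal S}$ into (10).

*Theorem 7(a).* By (9), we may take $\bar{\mathcal S}\lesssim\iota N\min\{\sigma^{-2},\,m/(G\sigma)\}$.

*Theorem 8(a).* Each of the $2m$ lags in an episode is marginally uniform on $(0,1/m)$. By (8) and $h\ge\sigma$, its expected contribution to $\mathcal S$ is at most
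$$\frac{e^2m}{a^2\sigma^2}\int_0^{1/m}\frac{s\,ds}{1+s^2/(12h^2)}=\frac{6e^2m}{a^2G^2}\log\Big(1+\frac1{12h^2m^2}\Big)\lesssim\frac{\iota^2m}{G^2}.$$
Together with (9), this allows $\bar{\mathcal S}\lesssim\iota^2N\min\{\sigma^{-2},\,m^2/G^2\}$.

*Theorem 8(b).* A single measurement has $s=t$. Then (8) gives $S(t,t)\le12e^2t/(a^2G^2)$, so we may take $\bar{\mathcal S}\lesssim\iota N/G^2$.

*Theorem 7(b).* Here take $\gamma=40\epsilon/d\le1/(8d)$. By Lemma C.1, an $\epsilon$-optimal policy is within Hamming distance $d/10$ of $\theta$. The agent's output therefore satisfies, for every $\theta$,
$$\mathbb E_\theta\,\mathrm{Ham}(\hat u,\theta)\le\tfrac23\cdot\tfrac d{10}+\tfrac d3=0.4\,d.$$
By Lemma C.4, some $\theta$ has $\mathbb E_\theta\mathcal S>1/(100\gamma^2)\gtrsim d^2/\epsilon^2$. For this $\theta$, (9) gives
$$\mathbb E_\theta N\gtrsim\frac{d^2\sigma^2}{\iota\,\epsilon^2},\qquad\mathbb E_\theta\,\mathbf m\gtrsim\frac{d^2\sigma^2}{h\,\iota\,\epsilon^2}.\tag{11}$$
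Since $\sigma^2/h=G\sigma$, this is the claim. ∎

### C.4 Proof of Corollary 11

Put $h=\sigma^{2/(1+\alpha)}$, so that $\sigma^2/h=h^\alpha=\sigma^{2\alpha/(1+\alpha)}$.

For the lower bound, take $\nu=1/h$, which satisfies (5). Lemma C.1 gives
$$\omega^u(s)\le h^{\alpha-1}\min\{s,h\}\le s^\alpha.$$
Lemma C.3 and the derivation of (11) hold for all parameters satisfying (5). They give the required complexity bound and lower bound.

For the upper bound, take $m=1$ and $J=\ell=\lceil\log_2(1/h)\rceil$ in Theorem 5. Then $W^u\le2\sigma^2/h+h^\alpha=3h^\alpha$. Converting regret into an $\epsilon$-optimal policy as in Appendix A.2 takes $\widetilde O(d^2/\epsilon+d^2h^\alpha/\epsilon^2)$ episodes, each with at most two measurements. ∎
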